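\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\mX}{\bm{X}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\hZ}{\widehat{\bm{Z}}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mx}{\bm{x}}
\newcommand{\mz}{\bm{z}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\hze}{\widehat{\bm{\zeta}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
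\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fo}{\mathfrak{o}}

\begin{document}

\title{\LARGE On the rank-based Azadkia-Chatterjee correlation coefficient:
short proofs of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{tran2024} made the Azadkia-Chatterjee correlation coefficient scale
invariant by building its nearest neighbor graph (NNG) from coordinate-wise
ranks. They showed that the resulting coefficient is consistent and, in
dimension $d\neq2$, asymptotically normal under independence. This paper gives
short, self-contained proofs of both theorems. The same proofs yield almost
sure convergence and cover $d=2$, two points that were left open, and they do
not need any density to be continuous.
\end{abstract}

\section{Introduction}

The dependence measure of \citet{dette2013} vanishes exactly when a response is
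independent of a covariate, and equals one exactly when the response is a
function of it. \citet{chatterjee2021} estimated this measure by a simple rank
statistic, and \citet{azadkia2021} handled vector covariates by comparing
responses along the edges of a nearest neighbor graph (NNG). The limit theory
of their coefficient is now well developed
\citep{deb2020,lin2022,shi2024,han2024,huang2025,gao2026}.

A Euclidean NNG depends on the units in which the covariates are recorded.
Computing distances between coordinate-wise ranks removes this dependence. The
device appears in nearest neighbor regression and classification
(\citealp{olshen1977,devroye1978}; see the account in \citealp{biau2012}), and
in two-sample testing and matching \citep{rosenbaum2005,cattaneo2025}.
\citet{tran2024} applied it to the Azadkia-Chatterjee coefficient and obtained
two theorems: consistency, and a central limit theorem under independence when
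the dimension $d$ is not $2$.

The obstacle in both theorems is that the rank vectors are dependent. The
proofs of Tran and Han, the only ones we know of, pass through some twenty
intermediate statements. They also import lemmas and calculations from
\citet{azadkia2021}, \citet{henze1987}, \citet{deb2020}, \citet{shi2024}, and
\citet{han2024}.

We prove both theorems from six short lemmas, without quoting any result on
NNGs or correlation coefficients. Three observations account for the saving.
\begin{enumerate}[itemsep=0ex,label=(\roman*)]
\item Consistency rests on two deterministic facts about NNGs in the unit cube:
few edges are long, and few edges of positive length enter any one vertex. The
dependence among the rank vectors therefore never has to be analyzed.
\item Nearest neighbors are determined by \emph{differences} of ranks, and such
a difference is a binomial count. At the nearest neighbor scale its relative
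error vanishes for every $d\geq2$. One counting formula, \eqref{eq:local}
below, then shows that the rank-based NNG nearly coincides with an NNG of
independent points, and also evaluates the constants in the limiting variance.
\item Given the graph, a doubly centered kernel removes the ranks of the
responses. What remains splits into uncorrelated terms, so its variance can be
read off exactly.
\end{enumerate}
Several ingredients are borrowed; Remarks \ref{rem:cons} and \ref{rem:clt} say
which, and from whom.

\section{Set up and methods}

Let $(\mX_i,Y_i)$, $i\geq1$, be independent copies of a pair
$(\mX,Y)\in\R^d\times\R$, and write $[n]:=\{1,\ldots,n\}$ for $n\geq2$. Put
$F(y):=\P(Y\leq y)$ and $G(y):=\P(Y\geq y)$, and let $F_n$ and $G_n$ be their
empirical versions based on $Y_1,\ldots,Y_n$. The quantity to be estimated is
\[
\xi:=\frac{\int\Var\{\P(Y\geq y\mid\mX)\}\dd F(y)}
{\int G(y)\{1-G(y)\}\dd F(y)}.
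\]
The denominator is positive whenever $Y$ is not almost surely constant, because
$G(Y)>0$ almost surely and $\E G(Y)=\P(Y_2\geq Y_1)<1$.

Collect the marginal distribution functions of $\mX$, and their empirical
versions, in the vectors
\[
\mF(\mx):=\big(\P(X_{1,\ell}\leq x_\ell)\big)_{\ell=1}^d
\quad\text{and}\quad
\mF_n(\mx):=\Big(\frac1n\sum_{k=1}^n\ind(X_{k,\ell}\leq x_\ell)\Big)_{\ell=1}^d.
\]
For $i\in[n]$, let $N(i)$ minimize the Euclidean distance
$\|\mF_n(\mX_j)-\mF_n(\mX_i)\|$ over $j\in[n]\setminus\{i\}$. If there are
several minimizers, index $i$ picks one uniformly by means of its own variable
$U_i$, where the $U_i$ are uniform on $[0,1]$ and independent of each other and
of the data. The coefficient of \citet{tran2024} is $\xi_n:=Q_n/P_n$, where
\[
Q_n:=\frac1n\sum_{i=1}^n\big\{F_n(Y_i)\wedge F_n(Y_{N(i)})-G_n(Y_i)^2\big\},
\qquad
P_n:=\frac1n\sum_{i=1}^nG_n(Y_i)\{1-G_n(Y_i)\}.
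\]

\section{Theoretical guarantees}

The first theorem places no condition on $\mX$, and allows ties in both $\mX$
and $Y$.

\begin{theorem}\label{thm:cons}
If $Y$ is not almost surely constant, then $\xi_n\to\xi$ almost surely.
\end{theorem}

\begin{remark}\label{rem:cons}
\begin{enumerate}[itemsep=0ex,label=(\roman*)]
\item This contains Theorem 3.1 of \citet{tran2024}, which gives convergence in
probability when $Y$ is not almost surely a function of $\mX$. Their Remark 3.1
leaves almost sure convergence open.
\item Combining a degree bound with approximation by continuous functions is
the method of \citet{stone1977}; we apply it along each sample path.
\citet{azadkia2021} used a similar approximation, and bounded differences, for
the Euclidean graph. We apply bounded differences to the responses only, since
moving one covariate can shift all the ranks.
\end{enumerate}
\end{remark}

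The second theorem involves two geometric constants. Let $\cB(\mx,r)$ be the
closed ball with center $\mx$ and radius $r$, let $\lambda_d$ be Lebesgue
measure on $\R^d$, and let $I_x(a,b)$ be the distribution function of the
$\mathrm{Beta}(a,b)$ law at $x$. As in \citet{shi2024}, set
\[
q_d:=\Big\{2-I_{3/4}\Big(\frac{d+1}2,\frac12\Big)\Big\}^{-1}
\quad\text{and}\quad
o_d:=\int_{\cS_d}e^{-V_d(\mx_1,\mx_2)}\dd(\mx_1,\mx_2),
\]
where
\begin{align*}
\cS_d&:=\big\{(\mx_1,\mx_2)\in\R^{2d}:
\max(\|\mx_1\|,\|\mx_2\|)<\|\mx_1-\mx_2\|\big\},\\
V_d(\mx_1,\mx_2)&:=\lambda_d\big\{\cB(\mx_1,\|\mx_1\|)\cup\cB(\mx_2,\|\mx_2\|)\big\}.
\end{align*}

\begin{theorem}\label{thm:clt}
Suppose that $\mX$ and $Y$ are independent, $F$ is continuous, and $\mF(\mX)$
has a Lebesgue density $f$. Then $\sqrt n\,\xi_n$ converges in distribution to
$\mathcal N(0,\sigma_d^2)$, where
\[
\sigma_1^2=1\quad\text{and}\quad
\sigma_d^2=\frac25+\frac25q_d+\frac45o_d\quad\text{for }d\geq2.
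\]
\end{theorem}

\begin{remark}\label{rem:clt}
\begin{enumerate}[itemsep=0ex,label=(\roman*)]
\item This contains Theorem 3.2 of \citet{tran2024}, which assumes in addition
that $d\neq2$, that $(\mX,Y)$ has a density, and that both densities are
continuous on their supports. The case $d=2$ is conjectured in their Remark 3.2.
\item The idea of comparing the rank-based NNG with the NNG of the $\mF(\mX_i)$
is due to Tran and Han, as is the count for $d=1$. They bound the perturbation
by $\sup_{\mx}\|\mF_n(\mx)-\mF(\mx)\|$, which has order $n^{-1/2}$ and is small
against the neighbor distance $n^{-1/d}$ only for $d\geq3$. We use instead the
classical fact that an empirical process has much smaller increments over short
intervals \citep{stute1982}. Bernstein's inequality supplies all we need of it.
\item Linearizing the statistic, conditioning on the graph, and applying the
bound of \citet{chen2004} is the scheme of \citet{deb2020}, which
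\citet{shi2024} and Tran and Han also follow. Variance formulas of the form in
Lemma \ref{lem:var} appear for the Euclidean graph in \citet{shi2024} and
\citet{huang2025}. For independent points, the limits $q_d$ and $o_d$ and the
rescaling behind them come from \citet{henze1987}, \citet{devroye1988}, and
\citet{shi2024}; we rederive them in Lemma \ref{lem:counts}.
\end{enumerate}
\end{remark}

\section{Proofs}

Write $\mZ:=\mF(\mX)$, $\mZ_i:=\mF(\mX_i)$, and $\hZ_i:=\mF_n(\mX_i)$. The
marginal quantile functions recover $\mX$ from $\mZ$ almost surely, so
conditioning on $\mX$ is the same as conditioning on $\mZ$. Also,
$\hZ_i=\hZ_j$ if and only if $\mX_i=\mX_j$, since an empirical distribution
function is strictly increasing on the observed values. Let $\cG_n$ be the
directed graph on $[n]$ with edges $i\to N(i)$, and let $D_j$ be the in-degree
of $j$ in it. This graph is measurable with respect to
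$\cF_n:=\sigma(\mX_i,U_i:i\in[n])$.

We use three textbook inequalities \citep{boucheron2013} and one normal
approximation. In (a) and (b), $S$ is a bounded function of finitely many
independent variables.
\begin{enumerate}[itemsep=0ex,label=(\alph*)]
\item (McDiarmid) If changing the $j$th variable changes $S$ by at most $c_j$,
then $\P(|S-\E S|>t)\leq2\exp(-2t^2/\sum_jc_j^2)$.
\item (Efron--Stein) If $S^{(j)}$ is obtained by resampling the $j$th variable,
then $\Var(S)\leq\frac12\sum_j\E(S-S^{(j)})^2$.
\item (Bernstein) If $K$ is binomial, then
$\P(|K-\E K|>t)\leq2\exp[-t^2/\{2\Var(K)+2t/3\}]$.
\item \citep[Theorem 2.7]{chen2004} Let $W_1,\ldots,W_n$ be centered with
$|W_i|\leq1$, and let $v^2:=\Var(\sum_iW_i)>0$. Suppose there is a graph on
$[n]$ with degrees at most $b$ such that the families indexed by two disjoint
sets are independent whenever no edge joins the sets. Then
$\sup_t|\P(\sum_iW_i\leq vt)-\Phi(t)|\leq C_b\,n/v^3$, where $\Phi$ is the
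standard normal distribution function and $C_b$ depends only on $b$.
\end{enumerate}

Both theorems rely on the following familiar bound \citep{stone1977,bickel1983}.

\begin{lemma}\label{lem:degree}
There is a constant $\kappa$, depending only on $d$, with the following
property. For any $\mx_1,\ldots,\mx_n\in\R^d$ and $j\in[n]$, at most $\kappa$
indices $i$ satisfy $0<\|\mx_i-\mx_j\|=\min_{k\neq i}\|\mx_i-\mx_k\|$.
\end{lemma}

\begin{proof}
Two such indices $i\neq i'$ have
$\|\mx_i-\mx_{i'}\|\geq\max(\|\mx_i-\mx_j\|,\|\mx_{i'}-\mx_j\|)$, so the angle
between $\mx_i-\mx_j$ and $\mx_{i'}-\mx_j$ is at least $\pi/3$. By compactness
of the unit sphere, the number of directions so separated is bounded.
\end{proof}

\subsection{Proof of consistency}

\begin{lemma}\label{lem:stone}
For every bounded Borel function $\phi$ on $[0,1]^d$,
\[
\Delta_n(\phi):=\frac1n\sum_{i=1}^n\big|\phi(\mZ_{N(i)})-\phi(\mZ_i)\big|\to0
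\quad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
For $\delta>0$, the points $\hZ_i$ with $\|\hZ_{N(i)}-\hZ_i\|>\delta$ are
$\delta$-separated in $[0,1]^d$, so their number is bounded in terms of
$\delta$ and $d$. Hence $n^{-1}\sum_i\|\hZ_{N(i)}-\hZ_i\|\to0$. By the
Glivenko--Cantelli theorem, $\max_i\|\hZ_i-\mZ_i\|\to0$ almost surely. This
proves the claim for Lipschitz functions.

Now let $\phi$ be arbitrary and $\phi_0$ Lipschitz. An edge with
$\hZ_{N(i)}=\hZ_i$ has $\mZ_{N(i)}=\mZ_i$ and contributes nothing. By Lemma
\ref{lem:degree}, each vertex lies on at most $\kappa+1$ of the other edges.
Therefore
\[
\Delta_n(\phi)\leq\Delta_n(\phi_0)+\frac{\kappa+1}n\sum_{j=1}^n|\phi-\phi_0|(\mZ_j)
\to(\kappa+1)\,\E|\phi-\phi_0|(\mZ)\quad\text{almost surely.}
\]
The limit can be made arbitrarily small, as Lipschitz functions are dense in
$L^1$ of any Borel probability measure on $[0,1]^d$.
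\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Define $p_y(\mz):=\P(Y\geq y\mid\mZ=\mz)$ through a regular conditional
distribution, and let
\[
H_n:=\frac1n\sum_{i=1}^nF(Y_i)\wedge F(Y_{N(i)})
=\frac1n\sum_{i=1}^n\int\ind(Y_i\geq y)\ind(Y_{N(i)}\geq y)\dd F(y).
\]
The Glivenko--Cantelli theorem and the strong law give
$P_n\to\int G(1-G)\dd F$ and $Q_n-H_n\to-\int G^2\dd F$ almost surely. Since
$\Var\{\P(Y\geq y\mid\mX)\}=\E[p_y(\mZ)^2]-G(y)^2$, it suffices to show that
$H_n\to\int\E[p_y(\mZ)^2]\dd F(y)$ almost surely.

Given $\cF_n$, the $Y_i$ are independent and $\P(Y_i\geq y\mid\cF_n)=p_y(\mZ_i)$.
As $N(i)\neq i$, this gives
\[
\Big|\E[H_n\mid\cF_n]-\frac1n\sum_{i=1}^n\int p_y(\mZ_i)^2\dd F(y)\Big|
\leq\int\Delta_n(p_y)\dd F(y).
\]
The right side tends to $0$ almost surely by Lemma \ref{lem:stone}, Fubini's
theorem, and bounded convergence. By the strong law, $\E[H_n\mid\cF_n]$ thus
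has the required limit.

It remains to control $H_n-\E[H_n\mid\cF_n]$. Changing $Y_j$ changes $H_n$ by
at most $(1+D_j)/n$. Apply (a) given $\cF_n$, then $e^{-x}\leq x^{-2}$ and the
Cauchy--Schwarz inequality:
\begin{equation}\label{eq:tail}
\P\big(|H_n-\E[H_n\mid\cF_n]|>\epsilon\big)
\leq2\,\E\exp\Big\{-\frac{2\epsilon^2n^2}{\sum_j(1+D_j)^2}\Big\}
\leq\frac1{2\epsilon^4n^3}\sum_{j=1}^n\E(1+D_j)^4.
\end{equation}
Condition on the covariates, and let $m$ be the number of $i\neq j$ with
$\mX_i=\mX_j$. If $m=0$, then $D_j\leq\kappa$. Otherwise each of these $m$
indices picks $j$ independently with probability $1/m$, and at most $\kappa$
further indices pick $j$. Since $\{1+(e-1)/m\}^m\leq e^2$, we obtain
$\E e^{D_j}\leq e^{\kappa+2}$. So \eqref{eq:tail} is $O(n^{-2})$, and the
Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{Results on the rank-based nearest neighbor graph}

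From now on the assumptions of Theorem \ref{thm:clt} are in force. An atom of a
coordinate of $\mX$ would produce one for the same coordinate of $\mZ$, so the
marginals of $\mX$ are continuous and those of $\mZ$ are uniform. Almost surely
no coordinate has ties, and hence $D_j\leq\kappa$ for all $j$.

The variance of $\xi_n$ will be governed by two counts. For a directed graph
$\cG$ on $[n]$, let
\[
\fq(\cG):=\frac1n\#\{(i,j):i\to j,\ j\to i\},\qquad
\fo(\cG):=\frac1n\#\{(i,j,k):i\neq j,\ i\to k,\ j\to k\}.
\]
When in-degrees are at most $\kappa$, an edge belongs to at most $2$ of these
pairs and $2(\kappa-1)$ of these triples. So any two such graphs, viewed as
sets of edges, satisfy
\begin{equation}\label{eq:stable}
|\fq(\cG)-\fq(\cG')|+|\fo(\cG)-\fo(\cG')|
\leq\frac{2\kappa}n\,\#(\cG\,\triangle\,\cG').
\end{equation}

Let $\cH_n$, with edges $i\to\check N(i)$, be the NNG of the independent points
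$\mZ_1,\ldots,\mZ_n$; it is almost surely unique. We study it near $\mZ_1$
through the rescaled points $\ze_j:=n^{1/d}(\mZ_j-\mZ_1)$, $2\leq j\leq n$.
Given $\mZ_1=\mz$, these are independent with density $f_n/n$, where
$f_n(\mx):=f(\mz+n^{-1/d}\mx)$. For almost every $\mz$ under the law of $\mZ$,
we have $c:=f(\mz)>0$ and, by Lebesgue's differentiation theorem, $f_n\to c$ in
$L^1$ on bounded sets.

Fix such a $\mz$, an integer $r\in\{1,2\}$, and a bounded Borel set
$A\subset(\R^d)^r$. For $\mx=(\mx_1,\ldots,\mx_r)\in A$, let $\Gamma(\mx)$ be
either empty or a union of two balls whose centers and radii are continuous in
$\mx$. Count the ordered $r$-tuples of distinct points $\ze_j$ that form some
$\mx\in A$ and leave no other $\ze_k$ in $\Gamma(\mx)$. Given $\mZ_1=\mz$, the
expected count is
\begin{equation}\label{eq:local}
\frac{(n-1)\cdots(n-r)}{n^r}\int_A
\Big(1-\frac1n\int_{\Gamma(\mx)}f_n\Big)^{n-1-r}\prod_{a=1}^rf_n(\mx_a)\dd\mx
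\to\int_Ac^re^{-c\lambda_d(\Gamma(\mx))}\dd\mx.
\end{equation}
Indeed, the product tends to $c^r$ in $L^1(A)$, and the power lies in $[0,1]$
and converges pointwise. In the same way, with $v_d:=\lambda_d\{\cB(\bm0,1)\}$,
\begin{equation}\label{eq:long}
\P\big(\|\ze_{\check N(1)}\|>L\big)
=\E\Big(1-\frac1n\int_{\cB(\bm0,L)}f_n\Big)^{n-1}
\to\tau(L):=\E e^{-f(\mZ)v_dL^d},
\end{equation}
and $\tau(L)\to0$ as $L\to\infty$.

The next lemma is the only place where the dependence among the ranks is
confronted. It shows that ranking can change a nearest neighbor only through a
near tie, and that near ties are rare.

\begin{lemma}\label{lem:compare}
If $d\geq2$, then $\P\{N(1)\neq\check N(1)\}\to0$.
\end{lemma}

\begin{proof}
Put $\hze_j:=n^{1/d}(\hZ_j-\hZ_1)$ and let $\epsilon\in(0,1)$. Fix $j\geq2$ and
a coordinate $\ell$, condition on $\mZ_1$ and $\mZ_j$, and set
$p:=|Z_{j,\ell}-Z_{1,\ell}|$. The number $K$ of values $Z_{k,\ell}$ strictly
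between $Z_{1,\ell}$ and $Z_{j,\ell}$ is $\mathrm{Binomial}(n-2,p)$. The
difference $\widehat Z_{j,\ell}-\widehat Z_{1,\ell}$ has absolute value
$(1+K)/n$ and the sign of $Z_{j,\ell}-Z_{1,\ell}$. With $s:=n^{1-1/d}+np$, it
follows that
\[
\frac{|\widehat\zeta_{j,\ell}-\zeta_{j,\ell}|}{1+|\zeta_{j,\ell}|}
=\frac{|1+K-np|}s\leq\frac{|K-\E K|+1}s.
\]
Since $s\geq\Var(K)$ and $s\geq\sqrt n$, inequality (c) gives
$\P(|K-\E K|>\epsilon s)\leq2e^{-\epsilon^2\sqrt n/3}$. By a union bound, the
maximum of the displayed ratio over $j$ and $\ell$ tends to $0$ in probability.
Consequently, with probability tending to one,
\begin{equation}\label{eq:distort}
1-\epsilon\leq\frac{1+\|\hze_j\|}{1+\|\ze_j\|}\leq1+\epsilon
\quad\text{for all }2\leq j\leq n.
\end{equation}

Suppose that \eqref{eq:distort} holds, that $i:=\check N(1)$ differs from
$j:=N(1)$, and that $\|\ze_i\|\leq L$. As $\|\ze_i\|\leq\|\ze_j\|$ and
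$\|\hze_j\|\leq\|\hze_i\|$, the pair $(\ze_i,\ze_j)$ lies in the bounded set
\[
A_{L,\epsilon}:=\Big\{(\mx_1,\mx_2):\|\mx_1\|\leq L,\
1\leq\frac{1+\|\mx_2\|}{1+\|\mx_1\|}\leq\frac{1+\epsilon}{1-\epsilon}\Big\}.
\]
By \eqref{eq:local} with $\Gamma=\emptyset$, the expected number of pairs in
this set, given $\mZ_1$, tends to $f(\mZ_1)^2\lambda_{2d}(A_{L,\epsilon})$.
Markov's inequality, bounded convergence, and \eqref{eq:long} now give
\[
\limsup_{n\to\infty}\P\{N(1)\neq\check N(1)\}
\leq\tau(L)+\E\min\big\{1,f(\mZ)^2\lambda_{2d}(A_{L,\epsilon})\big\}.
\]
Let $\epsilon\to0$, so that $A_{L,\epsilon}$ decreases to a null set, and then
let $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:counts}
The pair $(\fq(\cG_n),\fo(\cG_n))$ converges in probability to
$(\frac12,\frac12)$ if $d=1$, and to $(q_d,o_d)$ if $d\geq2$.
\end{lemma}

\begin{proof}
If $d=1$, the ranks are equally spaced, so all points but the two extreme ones
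point left or right by independent fair coins. Away from the ends, two adjacent
points choose each other with probability $1/4$, and a point is chosen from
both sides with probability $1/4$. Each such event adds $2/n$ to $\fq(\cG_n)$
or $\fo(\cG_n)$, respectively. Both therefore have mean $1/2+O(1/n)$, and
variance $O(1/n)$ by (b) applied to the coins.

Let $d\geq2$. By exchangeability and Lemma \ref{lem:compare},
$n^{-1}\E\#(\cG_n\triangle\cH_n)\to0$. In view of \eqref{eq:stable}, we may
replace $\cG_n$ by $\cH_n$. Resampling $\mZ_k$ changes $\check N(i)$ only if
$i=k$, or $i$ points to $k$ before or after the change. This concerns at most
$2\kappa+1$ indices, so $\fq(\cH_n)$ and $\fo(\cH_n)$ have variance $O(1/n)$ by
\eqref{eq:stable} and (b). Only their means remain to be found.

Let $\cH_n^L$ consist of the edges of $\cH_n$ of length at most $Ln^{-1/d}$. By
exchangeability, $\E\fq(\cH_n^L)$ is the expected number of $j$ with $1\to j$
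and $j\to1$ in $\cH_n^L$. Likewise, $\E\fo(\cH_n^L)$ is the expected number of
ordered pairs $i\neq j$ with $i\to1$ and $j\to1$ in $\cH_n^L$. Both numbers are
at most $\kappa^2$. Up to null events, in $\cH_n$:
\begin{itemize}[itemsep=0ex]
\item $1\to j$ and $j\to1$ exactly when no other $\ze_k$ lies in
$\cB(\bm0,\|\ze_j\|)\cup\cB(\ze_j,\|\ze_j\|)$;
\item $i\to1$ and $j\to1$ exactly when $(\ze_i,\ze_j)\in\cS_d$ and no other
$\ze_k$ lies in $\cB(\ze_i,\|\ze_i\|)\cup\cB(\ze_j,\|\ze_j\|)$.
\end{itemize}
Two unit balls whose centers are at distance one overlap in two caps, of total
volume
\[
v_d\,\frac{\int_{1/2}^1(1-u^2)^{(d-1)/2}\dd u}{\int_0^1(1-u^2)^{(d-1)/2}\dd u}
=v_d\,I_{3/4}\Big(\frac{d+1}2,\frac12\Big),
\]
as the substitution $t=1-u^2$ shows. So the first union has volume
$v_d\|\ze_j\|^d/q_d$, and the second has volume $V_d(\ze_i,\ze_j)$. Apply
\eqref{eq:local}, rescale $\mx$ by $c^{1/d}$, and average over $\mZ_1$ by
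bounded convergence. With $B_L:=\cB(\bm0,Lf(\mZ)^{1/d})$, this gives
\[
\E\fq(\cH_n^L)\to\E\int_{B_L}e^{-v_d\|\mx\|^d/q_d}\dd\mx,\qquad
\E\fo(\cH_n^L)\to\E\int_{\cS_d\cap(B_L\times B_L)}e^{-V_d(\mx_1,\mx_2)}\dd(\mx_1,\mx_2).
\]
As $L\to\infty$, these limits increase to $q_d$ and $o_d$. Finally,
$n^{-1}\E\#(\cH_n\setminus\cH_n^L)\to\tau(L)$ by \eqref{eq:long}. So by
\eqref{eq:stable} the truncation alters the means by at most $2\kappa\tau(L)$
in the limit, and this vanishes as $L\to\infty$.
\end{proof}

\subsection{Proof of asymptotic normality}

Given $\cF_n$, the graph $\cG_n$ is fixed and the variables $T_i:=F(Y_i)$ are
independent and uniform on $[0,1]$. Each index belongs to at most $\kappa+1$ of
the sets $e_i:=\{i,N(i)\}$, $i\in[n]$. Put
\[
M_i:=T_i\wedge T_{N(i)},\qquad W_i:=M_i+(1-T_i)^2-\frac23,\qquad
S_n:=\frac6{\sqrt n}\sum_{i=1}^nW_i.
\]
Then $\P(M_i\geq t\mid\cF_n)=(1-t)^2$ for $t\in[0,1]$, so that
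$\E[M_i\mid\cF_n]=1/3$ and $\E[W_i\mid\cF_n]=0$. Also $|W_i|\leq1$, because
$0\leq M_i+(1-T_i)^2\leq T_i+(1-T_i)=1$.

\begin{lemma}\label{lem:linear}
We have $6\sqrt n\,Q_n=S_n+O_{\P}(n^{-1/2})$ and, almost surely,
$P_n=(1-n^{-2})/6$.
\end{lemma}

\begin{proof}
Almost surely the $G_n(Y_i)$ are $1/n,\ldots,n/n$ in some order. This gives the
value of $P_n$, and also $n^{-1}\sum_iG_n(Y_i)^2=1/3+O(1/n)$. Moreover,
$F_n(Y_i)\wedge F_n(Y_{N(i)})=n^{-1}\sum_k\ind(T_k\leq M_i)$. Hence
\[
Q_n=\frac1n\sum_{i=1}^nW_i+\frac1{n^2}\sum_{i,k=1}^n\psi(T_k,M_i)+O(1/n),
\qquad\psi(t,m):=\ind(t\leq m)-m-(1-t)^2+\frac13.
\]
Work conditionally on $\cF_n$. The kernel $\psi$ is bounded and centered in
each argument: $\E\psi(T_k,m)=0$ and $\E\psi(t,M_i)=0$ for all $t,m\in[0,1]$.
If one of the four sets $\{k\},\{l\},e_i,e_j$ is disjoint from the other three,
integrating out the corresponding variable therefore gives
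$\E[\psi(T_k,M_i)\psi(T_l,M_j)]=0$. Otherwise the four sets form at most two
clusters of overlapping sets. By the degree bound each cluster can be chosen in
$O(n)$ ways, which leaves $O(n^2)$ quadruples $(i,j,k,l)$, with a constant
depending only on $d$. Thus the double sum has second moment $O(n^2)$, and so
it is $O_{\P}(n)$.
\end{proof}

\begin{lemma}\label{lem:var}
We have
$s_n^2:=\Var(S_n\mid\cF_n)=\frac25+\frac25\fq(\cG_n)+\frac45\fo(\cG_n)$.
\end{lemma}

\begin{proof}
Take the Hoeffding decomposition $t\wedge u=\frac13+g(t)+g(u)+h(t,u)$, in which
\[
g(t):=\int_0^1(t\wedge u)\dd u-\frac13=\frac16-\frac{(1-t)^2}2
\]
and $h$ is symmetric with $\int_0^1h(t,u)\dd u=0$. Here $\E g(T_1)^2=1/45$, and
$\E h(T_1,T_2)^2=1/18-2/45=1/90$ because $\Var(T_1\wedge T_2)=1/18$. Since
$W_i=h(T_i,T_{N(i)})+g(T_{N(i)})-g(T_i)$,
\[
\sum_{i=1}^nW_i=\sum_{i=1}^nh(T_i,T_{N(i)})+\sum_{j=1}^n(D_j-1)g(T_j).
\]
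Given $\cF_n$, all terms on the right are uncorrelated, except that two indices
pointing to each other contribute the same $h$-term. As $\sum_jD_j=n$, we have
$\sum_j(D_j-1)^2=\sum_jD_j(D_j-1)=n\,\fo(\cG_n)$. Therefore
$s_n^2=36\,[\{1+\fq(\cG_n)\}/90+\fo(\cG_n)/45]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Given $\cF_n$, the variable $W_i$ depends only on $(T_k)_{k\in e_i}$. Joining
$i\neq j$ whenever $e_i\cap e_j\neq\emptyset$ thus gives a graph as in (d),
with degrees at most $2\kappa$. By Lemma \ref{lem:var},
$v^2=ns_n^2/36\geq n/90$, so
\[
\sup_t\big|\P(S_n/s_n\leq t\mid\cF_n)-\Phi(t)\big|\leq Cn^{-1/2}
\]
with $C$ depending only on $d$. Taking expectations shows that $S_n/s_n$
converges in distribution to $\mathcal N(0,1)$. By Lemmas \ref{lem:counts} and
\ref{lem:var}, $s_n^2\to\sigma_d^2$ in probability; for $d=1$ the limit is
$\frac25+\frac15+\frac25=1$. Lemma \ref{lem:linear} gives
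$\sqrt n\,\xi_n=S_n+o_{\P}(1)$, and Slutsky's theorem completes the proof.
\end{proof}

\end{document}
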